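\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Dynamics of Normalized Weights in Deep Networks:\\ a Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU classifier is determined by the directions of its weight matrices. Banburski et al.\ asserted that, under gradient flow on the exponential loss, these directions converge once the data are separated, and that support vectors determine the limit. The standard rigorous proof rests on the o-minimality of the exponential function and on two nonsmooth Kurdyka--\L{}ojasiewicz inequalities at infinity. We replace this machinery by one inequality for weighted sums of gradients, proved by differentiating along a single curve. The same inequality handles the flow with fixed norms. The argument needs only separation of the data, with no threshold on the loss, and it gives a rate of convergence. A few clauses of the original statement are false if read literally; we give counterexamples and prove the corrected clauses.
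\end{abstract}

\section{Introduction}

Deep classifiers are often trained with no explicit penalty on their weights. On separable data the weights then diverge, and the question is what happens to their directions. The main theorem of Banburski et al.\ \cite{B} answers it for ReLU networks and the exponential loss. The arguments in \cite{B} are partly heuristic. A rigorous treatment of the unconstrained flow is obtained by combining the later papers \cite{LL} and \cite{JT}.

Our \emph{main result} is a \emph{short proof of this theorem}, and in particular of its hard part, that \emph{the normalized weights converge to a single point}. It rests on three observations.

\begin{itemize}
\item The velocity of the normalized weights is a nonnegative combination of the gradients of finitely many fixed polynomials. The exponential and the kinks of the ReLU affect only the coefficients.
\item A \L{}ojasiewicz inequality holds for all such combinations at once, up to a residual that measures how far the values of the polynomials are from their targets.
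\item Along the flow, either the margin is growing fast or the residual is $O(1/\rho)$, where $\rho$ is the product of the layer norms. Adding $1/\rho$ to the Lyapunov function absorbs it.
\end{itemize}

Apart from the basic properties of the Clarke subdifferential, we quote only two classical facts of real geometry: selection and Puiseux expansion. No gradient inequality and no result about learning is quoted. The full statement is Theorem~\ref{main} in Section~\ref{summary}, where we also list the clauses of \cite{B} that need correction. The most important is that the limit is stationary for the margin but need not maximize it.

\section{Deep networks: definitions and basic facts}\label{defs}

\emph{Definitions.} The network is $f(W;x)=W_K\sigma(W_{K-1}\cdots\sigma(W_1x))$, where $\sigma$ is the ReLU. The data are $(x_n,y_n)$, $n=1,\dots,N$, with $y_n=\pm1$, and $h_n(W)=y_nf(W;x_n)$. Norms are Euclidean (Frobenius). Write $W_k=\rho_kV_k$ with $\rho_k>0$ and $\|V_k\|=1$, and let $\rho=\prod_k\rho_k$. Thus $V$ lies in a product of spheres $\Sph$. The projection onto the tangent space at $V$ is $(S\xi)_k=\xi_k-\ip{\xi_k}{V_k}V_k$. The \emph{margin} is $\eta(V)=\min_nh_n(V)$, and the examples attaining it are the \emph{support vectors}. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the network, the data and the trajectory, but not on time.

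\medskip\noindent
\emph{Homogeneity.} We have $h_n(W)=\rho h_n(V)$. We set
\[
q_n=\rho h_n(V),\qquad \ell_n=e^{-q_n},\qquad L=\sum_n\ell_n,\qquad Q=\sum_nq_n\ell_n .
\]

\noindent
\emph{Polynomial pieces.} Fixing the on/off state of every unit turns $h_n$ into a polynomial $P$ that is linear in each layer. We call $P$ a \emph{piece} of $h_n$, \emph{active} at $V$ if $P(V)=h_n(V)$. The Clarke subdifferential $\partial h_n(V)$ is the convex hull of the limits of gradients at points tending to $V$, and these points may be taken outside any given null set. It is locally bounded and has closed graph \cite[Chapter~2]{Cl}. Every $\xi\in\partial h_n(V)$ has the following properties.
\begin{enumerate}
\item[(P1)] $\xi$ is a convex combination of gradients of active pieces. Indeed, off the closed null set where two distinct pieces agree, $h_n$ is locally a single piece.
\item[(P2)] $\ip{\xi_k}{V_k}=h_n(V)$ for each $k$. This follows from (P1) and linearity in each layer.
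\item[(P3)] Along a locally absolutely continuous curve, $\frac{d}{dt}h_n(V)=\ip{\xi}{\dot V}$ for almost every $t$ and all such $\xi$. Indeed, each function $(h_n-P)(V(t))$ has countably many isolated zeros, and at its other zeros its derivative vanishes if it exists. Now use (P1).
\end{enumerate}

\noindent
\emph{Gradient flow.} Throughout, $g$ denotes a vector of the form
\[
g=\sum_n\ell_n\,S\xi_n,\qquad \xi_n\in\partial h_n(V).
\]
A solution of a flow is a locally absolutely continuous curve on $[T_0,\infty)$ that satisfies the equations, for some choice of subgradients, at almost every time. Statements about derivatives are meant almost everywhere. Uniqueness of solutions is not needed.

\medskip\noindent
\emph{Separability.} For the flows in which $\rho$ varies we make the standing assumption of \cite[Section~2]{B}:
\begin{equation}\label{sep}
q_n(t)>0\qquad\text{for all $n$ and all $t\ge T_0$.}
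\end{equation}
Since $L$ does not increase, \eqref{sep} follows from the hypothesis $L(T_0)<1$ used in \cite{LL,JT}.

\medskip\noindent
\emph{Tame functions.} Call a set or map \emph{tame} (globally subanalytic) if it is defined by a first-order formula over $\mathbb R$ involving polynomials and restrictions of analytic functions to compact boxes. We use two facts.
\begin{enumerate}
\item[(T1)] \emph{Selection} \cite[Chapter~6]{vdD98}. For a tame family of nonempty sets $A_z$ there is a tame map $z\mapsto a(z)\in A_z$.
\item[(T2)] \emph{Puiseux expansion} \cite{vdD86}. For small $z>0$, a tame function $u(z)$ is a convergent series $\sum_{i\ge i_0}a_iz^{i/p}$, with integers $i_0$ and $p\ge1$. Hence $|u'|\lesssim |u|/z$ near $0$, and if $u$ is bounded then $|u'|\lesssim z^{-\theta}$ for some $\theta<1$.
\end{enumerate}
Analytic functions are needed only for fixed $\rho$. For the unconstrained flow the semialgebraic case suffices.

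\section{Related work}

Convergence to the maximum margin direction was proved for linear classifiers in \cite{So}. For minimizers of a regularized loss it goes back to \cite{RZH}. For homogeneous networks, \cite{Na} identified the limit assuming that it exists. Lyu and Li \cite{LL} showed, when $L(T_0)<1$, that a smoothed margin increases and that limit directions are KKT points, and they found the order of growth of the weights. Sections~\ref{growing}, \ref{asympt} and~\ref{growth} are streamlined versions of their ideas, extended to \eqref{sep}. KKT points need not be local maxima of the margin \cite{VSS}. Equal growth of the squared layer norms is due to \cite{DHL}. Weight normalization was introduced in \cite{SK}, and its implicit bias is studied in \cite{MR}.

Closest to this paper is the proof of directional convergence by Ji and Telgarsky \cite{JT}, extended to non-homogeneous networks in \cite{Cai}. They study the smoothed margin as a nonsmooth function on an unbounded domain. This requires Wilkie's theorem on the exponential, a chain rule for definable Lipschitz functions, and two new Kurdyka--\L{}ojasiewicz inequalities, applied according to the ratio of the spherical and radial subgradients. None of these is needed here. Their theorem covers more architectures, and the logistic loss, but it assumes $L(T_0)<1$ and gives no rate. The recent preprint \cite{DJK} concerns finite spherical length for general definable potentials; we have not examined its proof and use nothing from it.

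We borrow several ideas. Schechtman and Schreuder \cite{SS} view the normalized dynamics as a perturbed flow of the hard margin, and obtain convergence of stochastic subgradient descent to its critical set. Lemma~\ref{length} is the argument of \L{}ojasiewicz \cite{Lo}. Proving a gradient inequality along a curve of near-minimizers is Kurdyka's method \cite{Ku}, and our residual resembles the approximate complementarity of \cite{AMS}. Decaying corrections to a Lyapunov function appear in \cite{KMP,HT}. Properties (P1)--(P3) are standard; see \cite{Sch} and, for (P2), \cite{LPRS}. What we add is the inequality with free multipliers, its use to remove both the exponential and the nonsmoothness, and the treatment of separation without a loss threshold.

\section{Main results}

Three flows are considered in \cite{B}.
\begin{enumerate}
\item[(A)] Descent on $\Sph$ with $\rho>0$ fixed: $\dot V_k=\rho g_k$.
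\item[(B)] Descent on $\Sph$ and in the norms: $\dot V_k=\rho g_k$ and $\dot\rho_k=Q/\rho_k$.
\item[(C)] Unconstrained descent: $\dot W\in\sum_n\ell_n\partial h_n(W)$. By Clarke's sum and chain rules, this includes $\dot W\in-\partial L(W)$.
\end{enumerate}
In (A) and (B), the projection $S$ inside $g$ is the effect of the Lagrange multipliers.

By homogeneity, (C) reads $\dot W_k=(\rho/\rho_k)\sum_n\ell_n\xi_{n,k}$ with $\xi_n\in\partial h_n(V)$. By (P2), its tangential and radial parts are
\[
\dot V_k=\rho\,\rho_k^{-2}g_k,\qquad \dot\rho_k=Q/\rho_k .
\]
So at a given $\rho$ all three flows have the same \emph{stationary points} $V$, namely those where $g=0$ for some choice of subgradients.

Weight normalization is gradient flow in the variables $(\rho_k,U_k)$, where $W_k=\rho_kU_k/\|U_k\|$. It gives $\dot\rho_k=Q/\rho_k$ and $\dot U_k=\rho g_k/\|U_k\|$. The latter is orthogonal to $U_k$, so $\|U_k\|=1$ is preserved, and the flow is then (B).

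Finally, by (P3),
\begin{equation}\label{basic}
-\dot L=Q\,\frac{\dot\rho}{\rho}+\rho\ip{g}{\dot V}\quad\text{for all three flows},\qquad
\frac{d\rho_k^2}{dt}=2Q\quad\text{for (B) and (C)}.
\end{equation}

We first prove the gradient inequality and apply it to (A). We then let $\rho$ grow, identify the possible limits, and prove that (C) converges. The convergence proof uses only Sections~\ref{ineq}, \ref{growing} and~\ref{unconstrained}.

\subsection{A gradient inequality with free multipliers}\label{ineq}

\begin{lemma}\label{key}
Let $F_1,\dots,F_m$ be real-analytic functions on the space of weights, and let $v_*\in\mathbb R$. There are $\theta\in(\frac12,1)$ and $\delta>0$ such that
\begin{equation}\label{loj}
\Big\|\sum_i\lambda_i\,S\nabla F_i(V)\Big\|^2+\sum_i\lambda_i\,|F_i(V)-b_iv|\ \ge\ \delta\,|v-v_*|^{2\theta}
\end{equation}
whenever $V\in\Sph$, $|v-v_*|<\delta$, $b_i\in\{0,1\}$, $\lambda_i\ge0$ and $\sum_i\lambda_ib_i=1$.
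\end{lemma}

\begin{proof}
There are finitely many choices of $b\neq0$ and of the sign in $v=v_*\pm z$, $z>0$. Fix one. Let $\varphi(z)$ be the infimum of the left side of \eqref{loj} over $V$ and $\lambda$, and let $\psi=\varphi+z^2$. These functions are tame. By (T1) there is a tame curve $(V(z),\lambda(z))$ on which the left side is at most $\psi(z)$.

Put $R_i(z)=F_i(V(z))-b_i(v_*\pm z)$. By (T2), for small $z$ we have $|R_i'|\lesssim|R_i|/z$ and $\|V'\|\lesssim z^{-\theta}$, for some $\theta\in(\frac12,1)$. Differentiate $R_i$, multiply by $\lambda_i$ and sum. Since $V'$ is tangent to $\Sph$,
\[
1=\Big|\Big\langle\sum_i\lambda_iS\nabla F_i,\,V'\Big\rangle-\sum_i\lambda_iR_i'\Big|
\ \lesssim\ z^{-\theta}\sqrt\psi+\psi/z .
\]
Hence $\psi\gtrsim\min(z^{2\theta},z)=z^{2\theta}$. As $z^2=o(z^{2\theta})$, also $\varphi\gtrsim z^{2\theta}$.
\end{proof}

\begin{lemma}\label{length}
Let $V(s)$ and $Z(s)\ge0$ be locally absolutely continuous, with $-Z'\gtrsim\|V'\|^2+Z^{2\theta}$ for some $\theta\in(\frac12,1)$. Then the length of $V$ after time $s$ is at most $CZ(s)^{1-\theta}$. On a half-line this is $O(s^{-\alpha})$, where $\alpha=\frac{1-\theta}{2\theta-1}$.
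\end{lemma}

\begin{proof}
While $Z>0$, the inequality of arithmetic and geometric means gives $-Z'\gtrsim\|V'\|Z^\theta$, that is, $\|V'\|\lesssim-(Z^{1-\theta})'$. Also $(Z^{1-2\theta})'\gtrsim1$. Integrate both inequalities. If $Z$ reaches $0$, then $Z$ and $V$ are constant from then on.
\end{proof}

\subsection{Fixed $\rho$: convergence to a stationary point}\label{fixed}

\begin{proposition}\label{propA}
Every solution of (A) has finite length and converges to a stationary point.
\end{proposition}

\begin{proof}
By \eqref{basic}, $-\dot L=\|\dot V\|^2$, so $L$ decreases to a limit $v_*$. Let the $F_i$ be the functions $\sum_ne^{-\rho P_n}$, with one piece $P_n$ of $h_n$ chosen for each $n$. Taking products of the weights in (P1) writes $-\dot V$ as a convex combination of vectors $S\nabla F_i(V)$ with $F_i(V)=L$. Apply Lemma~\ref{key} with all $b_i=1$ and $v=L$. The second sum vanishes, so for large $t$ we get $\|\dot V\|^2\gtrsim Z^{2\theta}$, where $Z=L-v_*$. Lemma~\ref{length} gives finite length. In particular $g\to0$ along a sequence of times, and the limit is stationary because each $\partial h_n$ is locally bounded with closed graph.
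\end{proof}

\subsection{Growing $\rho$: a monotone margin}\label{growing}

Consider (B) or (C) under \eqref{sep}. Then $Q>0$, so by \eqref{basic} the $\rho_k$ increase and $L$ strictly decreases. As $L\le L(T_0)<N$, the largest $q_n$ lies between $c$ and $C\rho$. Therefore
\begin{equation}\label{Qlow}
Q\ge ce^{-C\rho}.
\end{equation}
If $\rho$ were bounded, every $\rho_k^2$ would grow at least linearly, which is absurd. So $\rho\to\infty$. The differences $\rho_k^2-\rho_l^2$ are constant, hence $\rho_k\sim\rho^{1/K}$.

We use $s=\log\rho$ as time and write a prime for $d/ds$. With $G=\rho g/Q$, the equations become
\begin{equation}\label{stime}
\dot s=Q\sum_k\rho_k^{-2},\qquad V_k'=D_kG_k,\qquad -L'=Q\,(1+\ip{G}{V'}).
\end{equation}
The scalars $D_k$ satisfy $D_k\asymp D$, where $D=\rho^{2/K}$ for (B) and $D=1$ for (C).

Let $j$ be the integer part of $\lim L$. After increasing $T_0$, we have $0<L-j<1$. Define
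\[
E=L-j,\qquad \Phi=\log\frac1E,\qquad \gamma=\frac{\Phi}{\rho},\qquad \kappa=\frac{Q}{E\Phi}.
\]
If the loss ever falls below $1$, then $j=0$ and $\gamma$ is the usual smoothed margin. Subtracting $j$ spares us from deciding whether this happens.

\begin{lemma}\label{mono}
We have $\kappa\ge1$, the function $\gamma$ increases to a limit $\gamma_\infty\in(0,\infty)$, and
\begin{equation}\label{gamma}
\gamma'\gtrsim(\kappa-1)+D\|G\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $Q=\sum_n\ell_n\log(1/\ell_n)$ is concave on the polytope $\{\ell\in[0,1]^N:\sum_n\ell_n=j+E\}$. At a vertex, one coordinate equals $E$ and the others are $0$ or $1$. Hence $Q\ge E\Phi$. By \eqref{stime},
\[
(\log\gamma)'=\kappa-1+\kappa\ip{G}{V'} ,
\]
which gives monotonicity and \eqref{gamma}. By \eqref{stime} and \eqref{Qlow}, $E(s)\ge\int_s^{s+1}Q\ge ce^{-C\rho}$ with a larger $C$. So $\gamma$ is bounded.
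\end{proof}

In particular $\Phi\asymp\rho$ and $E\to0$.

\subsection{$\rho\to\infty$: asymptotic stationary points and the margin}\label{asympt}

Let $\Omega$ be the set of points $V^*\in\Sph$ at which the stationarity equation $g=0$ holds asymptotically, in the sense that $g/L\to0$ along some sequence with $V\to V^*$ and $\rho\to\infty$. (Without the division by $L$, every separating $V^*$ would qualify.) Clearly $\Omega$ contains all accumulation points, as $\rho\to\infty$, of stationary points of (A).

\begin{proposition}\label{propKKT}
Every accumulation point of $V(t)$ under (B) or (C) lies in $\Omega$. For every $V^*\in\Omega$ there are $\xi_n\in\partial h_n(V^*)$ and a probability vector $p$, carried by the support vectors, such that
\begin{equation}\label{kkt}
\sum_np_n\,\xi_{n,k}=\eta(V^*)\,V^*_k,\qquad k=1,\dots,K.
\end{equation}
\end{proposition}

\begin{proof}
Use the time $\tau=\int D\,ds$, which tends to infinity. Then $\|dV/d\tau\|\lesssim\|G\|$, and $\int\|G\|^2d\tau<\infty$ by \eqref{gamma}. Suppose $V(\tau_i)\to V^*$ with $\tau_i\to\infty$, and put $\varepsilon_i=\int_{\tau_i}^{\tau_i+1}\|G\|^2d\tau\to0$. On this interval $V$ moves by $O(\sqrt{\varepsilon_i})$, and $\|G\|^2\le\varepsilon_i$ at some time. Since $Q\le C\rho L$, we have $\|g\|/L\lesssim\|G\|$. Thus $V^*\in\Omega$.

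Now take a sequence as in the definition of $\Omega$, and pass to a subsequence along which $p_n=\ell_n/L$ and $\xi_n$ converge. Since $p_n\le e^{-\rho(h_n(V)-\eta(V))}$, the limit $p$ is carried by the support vectors of $V^*$. In the limit $\sum_np_nS\xi_n=0$, which is \eqref{kkt} by (P2).
\end{proof}

Equation \eqref{kkt} is the first-order condition for maximizing $\eta$ on $\Sph$. When $\eta(V^*)>0$, it says that $\eta(V^*)^{-1/K}V^*$ is a KKT point for minimizing $\|W\|^2$ subject to $h_n(W)\ge1$ for all $n$. Moreover, everywhere on $\Sph$,
\begin{equation}\label{soft}
\eta(V)-\frac{\log N}{\rho}\ \le\ \frac1\rho\log\frac1L\ \le\ \eta(V).
\end{equation}
So the global minimizers of $L$ at fixed $\rho$ have margin within $(\log N)/\rho$ of the maximum. Along (B) or (C), \eqref{soft} shows that the margin tends to $\gamma_\infty$ if $j=0$, and to $0$ otherwise.

\subsection{Unconstrained gradient descent converges}\label{unconstrained}

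We need to bound the second sum in \eqref{loj}. When $j=0$ this is just the entropy bound $\sum_n\ell_n|q_n-\Phi|=\sum_n\ell_n\log(L/\ell_n)\le L\log N$. The next lemma covers every $j$.

\begin{lemma}\label{resid}
Suppose that $\kappa\le2$ and that $E$ is below a small absolute constant. Put $b_n=1$ if $q_n\ge1$, and $b_n=0$ otherwise. Then
\[
M:=\sum_nb_n\ell_n\ge E,\qquad \sum_n\ell_n|q_n-b_n\Phi|\le(6N+3)E .
\]
\end{lemma}

\begin{proof}
We have $Q\le2E\Phi\le\sqrt E$. If $b_n=1$, then $\ell_n\le Q\le\sqrt E$, so $q_n\ge\Phi/2$. Hence $M\le2Q/\Phi\le4E$. For these $n$, the ratio $x=\ell_n/E$ is at most $4$, and $\ell_n|q_n-\Phi|=Ex|\log x|\le6E$.

If $b_n=0$, then $q_n\ell_n\le1-\ell_n\le e\,q_n\ell_n$. So these indices contribute at most $\Delta:=\sum_{b_n=0}(1-\ell_n)$, and $\Delta\le e\sqrt E$. The number $\Delta-M+E=\#\{n:b_n=0\}-j$ is an integer of absolute value less than $1$, hence zero. Thus $M\ge E$ and $\Delta\le3E$.
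\end{proof}

\begin{proposition}\label{propC}
Under (C), the curve $V$ has finite length. Its limit $V^*$ satisfies $\|V-V^*\|=O(s^{-\alpha})$ for some $\alpha>0$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{key} to the list of all pieces of $h_1,\dots,h_N$, with $v_*=\gamma_\infty$. By (P1), a multiplier $\lambda_n$ can be split among the active pieces of $h_n$. So \eqref{loj} holds with $h_n$ and $\xi_n$ in place of $F_i$ and $\nabla F_i$.

Let $z=v_*-\gamma\ge0$, and let $s$ be large. If $\kappa\le2$, take $v=\gamma$ and $\lambda_n=\ell_n/M$, with $b_n$ and $M$ from Lemma~\ref{resid}. Since $M\ge E$ and $g/E=\kappa\gamma G$,
\[
z^{2\theta}\ \lesssim\ \frac{\|g\|^2}{M^2}+\frac1{\rho M}\sum_n\ell_n|q_n-b_n\Phi|\ \lesssim\ \|G\|^2+\frac1\rho .
\]
If $\kappa>2$, then simply $z^{2\theta}\le1\le\kappa-1$. Put $Z=z+1/\rho$. Since $(1/\rho)'=-1/\rho$ and $2\theta>1$, in both cases \eqref{gamma} gives
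\[
-Z'\ \gtrsim\ (\kappa-1)+\|G\|^2+\frac1\rho\ \gtrsim\ \|V'\|^2+Z^{2\theta}.
\]
Lemma~\ref{length} finishes the proof.
\end{proof}

\subsection{Growth of the weights}\label{growth}

Consider (B) or (C). Since $\gamma$ increases and $\kappa\ge1$, we have $\dot\Phi\ge\Phi\dot s\gtrsim e^{-\Phi}\Phi^{2-2/K}$. Integration gives $t\lesssim e^{\Phi}\Phi^{2/K-2}$. Hence, for large $t$,
\begin{equation}\label{lower}
\gamma_\infty\rho\ \ge\ \Phi\ \ge\ \log t+(2-2/K)\log\log t-C .
\end{equation}
For the opposite bound, apply the Cauchy--Schwarz inequality on the interval $[s-1/\rho,\,s]$. By \eqref{stime},
\[
\rho^{-2}\le\int Q\cdot\int\frac1Q\ \lesssim\ E(s-1/\rho)\cdot\rho^{-2/K}\,t .
\]
That is,
\begin{equation}\label{upper}
\Phi(s-1/\rho)\le\log t+(2-2/K)\log\rho+C .
\end{equation}
The left side is $(\gamma_\infty+o(1))\rho$. Therefore $\gamma_\infty\rho\sim\log t$ and $s\sim\log\log t$.

\subsection{Linear networks}\label{linear}

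Let $K=1$, and let $V^*$ be an accumulation point of (B) or (C), so that $\eta(V^*)\ge0$. By \eqref{kkt}, every unit vector $U$ satisfies
\[
\eta(U)\le\sum_np_nh_n(U)=\eta(V^*)\ip{U}{V^*}.
\]
A separating $U$ exists, so $\eta(V^*)>0$ and $V^*$ is the unique maximizer of the margin. In particular $j=0$ and $\gamma_\infty=\eta(V^*)$.

Put $u=\sum_n\ell_ny_nx_n=(Q/\rho)V+g$. Then $\|u\|\ge\dot\rho$ and $\|u\|\ge\ip{u}{V^*}\ge\gamma_\infty L$. Once $\rho\ge1$, \eqref{basic} gives $-\dot L\ge\|u\|^2$, so $\dot\Phi\ge\gamma_\infty\dot\rho$. Thus $\Phi\ge\gamma_\infty\rho-C$, and \eqref{lower} and \eqref{upper} give $\gamma_\infty\rho=\log t+O(1)$.

\subsection{Summary}\label{summary}

We have proved the following theorem. Its items are numbered as in \cite{B}.

\begin{theorem}\label{main}
Assume separability \eqref{sep} for the solutions of (B) and (C) under consideration. Under unconstrained gradient flow, the normalized weights trace a curve of finite length and converge to a point $V^*$, with
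\[
\|V(t)-V^*\|=O\big((\log\log t)^{-\alpha}\big)\quad\text{for some }\alpha>0 .
\]
Complexity is controlled at every finite time: the network is $\rho(t)=O(\log t)$ times a network whose layers have unit norm. Moreover:
\begin{enumerate}
\item For every fixed $\rho$, every solution of (A) converges to a stationary point.
\item At each $\rho$, (A) and (B) have the same stationary points. Their accumulation points as $\rho\to\infty$, and those of solutions of (B) as $t\to\infty$, lie in $\Omega$ and are stationary for the margin in the sense of \eqref{kkt}. Global minimizers at fixed $\rho$ accumulate only at global maxima of the margin.
\item At each $\rho$, (C) has these same stationary points, and $V^*\in\Omega$. For $K=1$, both (B) and (C) converge to the unique maximum of the margin.
\item Weight normalization is the flow (B).
\item Under (B) and (C), $d\rho_k^2/dt=2Q$ for every layer $k$.
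\item Under (B) and (C), $\rho\sim\gamma_\infty^{-1}\log t$ and $\rho_k\sim(\gamma_\infty^{-1}\log t)^{1/K}$. The excess $\gamma_\infty\rho-\log t$ is bounded for $K=1$ and tends to $+\infty$ for $K\ge2$.
\item The support vectors of $V^*$, which share the value $\eta(V^*)$, satisfy the $K$ coupled equations \eqref{kkt}. With a single support vector $x_1$, these read $\partial f(V^*;x_1)/\partial V_k=V_k^*f(V^*;x_1)$, the derivative being a subgradient at a kink.
\end{enumerate}
\end{theorem}

The wording of \cite{B} admits the following stronger readings. Each of them is false.
\begin{itemize}
\item \emph{The limits are minima with positive semidefinite Hessian, are maxima of the margin, or satisfy item 7 for one support vector at a time.} Appendix~\ref{ex1} refutes all three.
\item \emph{Separation at a single instant can replace \eqref{sep}.} The weights can then stay bounded, contrary to item 6; see Appendix~\ref{ex2}.
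\item \emph{The limit of (C) is a limit of exact stationary points of (A).} See Appendix~\ref{ex3}. What the flows share is the stationarity equation, which is also the basis of the comparison in \cite{B}.
\item \emph{For $K\ge2$, growth faster than logarithmic means $\rho/\log t\to\infty$.} Item 6 shows that the gain from depth is of lower order than $\log t$.
\end{itemize}

\section{Discussion}

The proof is short because it treats the coefficients $e^{-q_n}$ as free multipliers. The geometric question then concerns finitely many polynomials on a compact set, and a kink of the ReLU only adds multipliers. In the convergence proof, the form of the loss enters through the elementary estimates of Section~\ref{growing} and Lemma~\ref{resid}.

The results concern continuous time and the exponential loss. The exponent $\alpha$ is not explicit, and we do not claim that the rate is sharp. For (B) with $K\ge2$ we identify all accumulation points but do not prove that there is only one; the comparison of (A) and (B) in \cite[Section~4.3]{B} is likewise conditional on the existence of the limit. We also leave open whether $j\ge1$ can occur under \eqref{sep}. The theorem holds either way.

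\appendix
\begin{center}{\bf\large Appendix}\end{center}

These examples are not used in the proof of Theorem~\ref{main}. Each is a two-layer network $f=\sum_ia_i\sigma(w_i\cdot x)$ whose last input coordinate is constant.

\section{Stationary points need not be optimal}\label{ex1}

This example is in the spirit of \cite{VSS}. Take $x_{1},x_2=(\pm4,3)/5$, both with label $+1$, and note that $x_1\cdot x_2<0$. For small $\beta\ge0$ define $V^\beta\in\Sph$ by
\[
a_1=a_2=\frac{\cos\beta}{\sqrt2},\quad a_3=\sin\beta,\qquad w_1=a_1x_1,\quad w_2=a_2x_2,\quad w_3=a_3(0,1).
\]
Then $h_1=h_2=\frac12+\frac1{10}\sin^2\beta$. At $V^0$ the third unit contributes nothing to the subgradients. There $\nabla h_n$ agrees with $V^0$ on unit $n$ and vanishes elsewhere. So $\nabla h_1+\nabla h_2=V^0$, and $g=0$ for every $\rho$.

Thus $V\equiv V^0$ gives a separating solution of each of (A), (B) and (C). Along $V^\beta$ the loss decreases and the margin increases, both at second order. Hence $V^0$ is neither a local minimum of the loss nor a local maximum of the margin. Neither $\nabla h_1$ nor $\nabla h_2$ alone is a multiple of $V^0$.

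\section{Separation at one instant is not enough}\label{ex2}

Take two copies of each of $x_\pm=(\pm\frac12,1)$ with label $+1$, and $x_0=(0,1)$ with label $-1$. Let the three units $(a_i,w_i)$ be
\[
(a,(u,b)),\qquad (a,(-u,b)),\qquad (-d,(0,d)).
\]
We describe a solution of (C) of this form. Start from $a=b=1$, $u=2+4\varepsilon$ and $d=\sqrt{2+\varepsilon}$, with $\varepsilon>0$ small. Then every $q_n$ equals $\varepsilon$, so the data are separated.

While $b<u/2$, we have $\frac{d}{dt}(b-u/2)=a(\frac32\ell_+-\ell_0)$, which is close to $\frac12$. So after time $O(\varepsilon)$ every unit is on for every example. The outputs then have a common value $F=2ab-d^2$, initially $O(\varepsilon)$. With $r=4e^{-F}-e^F$, the flow continues as
\[
\dot u=0,\quad \dot a=br,\quad \dot b=ar,\quad \dot d=-dr,\qquad \dot F=2(a^2+b^2+d^2)\,r .
\]
Hence $r$ stays positive, all units stay on, and $F$ increases to $\log2$. Since $a$ and $b$ increase, $d$ decreases and $2ab=F+d^2$, all weights are bounded. The example $x_0$ ends up misclassified.

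\section{The limit need not come from exact stationary points}\label{ex3}

Give the label $+1$ to $x_0=(2,1,\frac12)$ and to
\[
x_1=(1,0,\tfrac12),\quad x_2=(0,1,\tfrac12),\quad x_3=(-1,0,\tfrac12),\quad x_4=(0,-1,\tfrac12).
\]
Write $x_5$ for $x_1$. Let $V^\circ$ have the four units $a_i=\frac12$, $w_i=(x_i+x_{i+1})/(2\sqrt3)$. No preactivation vanishes. Unit $i$ is on for $x_i$ and $x_{i+1}$, units $1$ and $4$ are also on for $x_0$, and all other activations are off. Let $\mathcal U\subset\Sph$ be a ball around $V^\circ$ on which this pattern persists and all $a_i>0$. On $\mathcal U$,
\[
4\eta\le h_1+\dots+h_4=\sum_ia_i\,w_i\cdot(x_i+x_{i+1})\le\sqrt3=4\eta(V^\circ).
\]

Start (C) at $V^\circ$ with $\rho_1=\rho_2$ and $\rho=R$ large. Then $L<1$, $j=0$ and $D_k=\frac12$. While $V\in\mathcal U$, \eqref{soft} and Lemma~\ref{mono} give $0\le\eta(V^\circ)-\gamma\le(\log5)/R$. So the proof of Proposition~\ref{propC} applies from the start with $v_*=\eta(V^\circ)$, and its constants do not depend on $R$. The length travelled before leaving $\mathcal U$ is therefore $O(R^{\theta-1})$. For large $R$ the flow never leaves, and $V^*$ lies in the interior of $\mathcal U$.

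However, $\mathcal U$ contains no stationary point for any $\rho$. Let $X_i$ be the sum of $\ell_nx_n$ over the examples for which unit $i$ is on, and let $\mu=Q/\rho$. The equation $g=0$ says that $a_iX_i=\mu w_i$ and $w_i\cdot X_i=\mu a_i$. Hence $\|X_i\|^2=\mu^2$ for all $i$. The equality $\|X_2\|=\|X_3\|$ forces $\ell_2=\ell_4$. But then $\|X_1\|^2-\|X_4\|^2=4\ell_0\ell_2>0$, a contradiction.

\end{document}
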